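# MODEL-FREE OPTIMALITY OF MARGINAL SCREENING FOR MANY WEAK SIGNALS UNDER BLOCK-INDEPENDENT DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper we determine how well feature screening can perform when the response depends on many predictors, each only weakly. We assume that the $p$ predictors are continuous and form independent blocks of size $b$, and that the $s$ important ones are placed at random in distinct blocks. The regression is restricted only through a bound on the influence of each predictor, so interactions of any order and heterogeneity are allowed. With $n$ observations, $s=O(n)$, $bs=o(p)$ and influences of order $1/n$, we show that no procedure retains asymptotically more important predictors than a marginal one, at any model size. This holds even for procedures that know the regression up to the placement. The underlying bound is nonasymptotic. For independent predictors we obtain two phase transitions. In symmetric models satisfying moment and growth conditions, marginal screening remains optimal up to an explicit sample size, beyond which almost all important predictors can be identified. For influences of order $1/n$ and marginal signals in a compact class, a pooled rank procedure attains the optimum without knowing the model if $s^2/p\to\infty$, whereas no procedure can do so for all such models if $s^2/p\to0$.

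**Key words and phrases:** Blum-Kiefer-Rosenblatt correlation, feature screening, mutual information, phase transition, weak signals.

## 1. Introduction

Many responses of scientific interest have a large number of small causes. A complex disease, for example, may be affected by hundreds of genetic markers, none of which stands out in a sample of moderate size. A screening procedure then faces a trade-off between the number of predictors it keeps and the proportion of important ones it loses.

Fan and Lv (2008) proposed ranking the predictors by their marginal correlations with the response. Model-free versions were developed by Zhu et al. (2011), Li, Zhong and Zhu (2012), Mai and Zou (2015) and, recently, Cheng, Li and Ke (2026). Zhou and Zhu (2018) used a modified Blum-Kiefer-Rosenblatt correlation (MBKR for short), together with an iterative procedure. The sure screening results for these methods require strong marginal signals. Zhou and Zhu (2018) assume that each important predictor has an MBKR of order at least $n^{-\gamma}$, with $\gamma<1/4$. For independent predictors the MBKR values sum to at most one, by Bessel's inequality, so this allows only $O(n^{\gamma})$ important predictors. They close by asking for research on models that are not very sparse or contain many weak signals.

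It is not clear where the difficulty lies in such models. It might come from examining the predictors one at a time, from not knowing the regression, or from the data themselves. To separate these, one must compare marginal screening with all other procedures.

Two lines of work make related comparisons. The first concerns linear and generalized linear models. Genovese et al. (2012) and Ji and Jin (2012) studied selection errors under rare and weak signals. Barbier et al. (2019) and Luneau, Barbier and Macris (2020) computed optimal estimation errors, and Reeves, Xu and Zadik (2019) proved an all-or-nothing transition for sparse linear regression. The second line, represented by Scarlett and Cevher (2017), allows general models and bounds the sample size needed to recover the important predictors. Screening matters most below that sample size, where recovery is impossible but many predictors can still be discarded. As far as we know, its optimal performance there has not been determined for general regressions.

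We determine it for continuous predictors that form independent blocks, with the important predictors placed at random in a vanishing fraction of the blocks. Our main result, Theorem 1, applies to every regression in which each predictor has sufficiently small influence and $s=O(n)$. It shows that the best possible trade-off depends asymptotically on the bivariate distributions of $(X_k,Y)$ alone. In this setting, iterating, searching over interactions and exploiting within-block correlations gain nothing over the best marginal test.

The remaining results assume independent predictors. Theorem 2 locates the sample size up to which marginal screening stays optimal in regular symmetric models. Theorems 3 and 4 concern influences of order $1/n$ and marginal signals in a compact class. They show that not knowing the regression costs nothing when $\sqrt p\ll s\ll p$, and that it can cost almost all the power when $s\ll\sqrt p$.

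In Section 2 we define the marginal power envelope and state the theorems. Section 3 gives examples, and Section 4 discusses the limitations. All proofs are in the Supplementary Materials that follow.

## 2. The Marginal Power Envelope

### 2.1. Weak signals and screening rules

Let $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ be the predictor vector, and write $[s]=\{1,\ldots,s\}$.

(A1) The predictors have continuous marginal distributions and form $p/b$ mutually independent blocks of size $b$. The dependence within each block is arbitrary.

After marginal transformations, each $X_k$ is uniform on $[0,1]$. This loses nothing, because our upper bounds allow the margins to be known and our adaptive procedure uses only ranks.

A *model* is a conditional distribution $Q(\cdot\mid u_1,\ldots,u_s)$ for the response. A *placement* is a tuple $a=(a_1,\ldots,a_s)$ of indices from distinct blocks. Given $a$, put $\mathcal A=\{a_1,\ldots,a_s\}$ and $U_j=X_{a_j}$, and let
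$$Y\mid\mathbf x\ \sim\ Q(\cdot\mid U_1,\ldots,U_s).$$
The $U_j$ are independent and uniform, whatever the placement. We call the signals weak if each $U_j$ remains nearly uniform after everything else in the model is observed.

(A2) For each $j$, the conditional distribution of $U_j$ given $Y$ and $(U_i)_{i\ne j}$ has a density $g_j$, and
$$E\int_0^1\{g_j(u)-1\}^4\,du\le\kappa^2 .$$

We refer to $\kappa$ as the influence bound. In a normal linear model with small coefficients, it is of the order of the largest squared partial correlation. We write
$$K=n\kappa,\qquad m=\lfloor p/(bs)\rfloor .$$

The data are $n$ independent copies of $(\mathbf x,Y)$. They form a matrix $\mathbf X$, with columns $\mathbf X_k$, and a vector $\mathbf y=(Y_1,\ldots,Y_n)^{\mathrm T}$. A *rule of size $\alpha$* is a possibly randomized function $\widehat{\mathcal A}$ of the data with $|\widehat{\mathcal A}|\le\alpha p$. Its *power* is
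$$\mathcal P(\widehat{\mathcal A})=E\,|\widehat{\mathcal A}\cap\mathcal A|/s,$$
where $a$ is uniform over all placements and independent of $\mathbf X$. The power is an upper bound on $\mathrm{pr}(\mathcal A\subseteq\widehat{\mathcal A})$. If $b=1$ and the rule treats the predictors symmetrically, the power is the same at every placement.

Let $\beta^*(\alpha)$ be the supremum of the power over all rules of size $\alpha$. These rules may depend on $Q$ and on the distribution of $\mathbf x$, and their computational cost is unrestricted.

### 2.2. Optimality of marginal screening

For $J\subseteq[s]$, let $L_J(u_J,y)$ be the conditional density of $U_J$ given $Y=y$. For a column $\xi\in[0,1]^n$, define
$$r_j(\xi,\mathbf y)=\prod_{i=1}^nL_{\{j\}}(\xi_i,Y_i),\qquad \bar r=s^{-1}\sum_{j=1}^s r_j .$$
Let $E_0$ denote expectation when $\xi$ is uniform and independent of $\mathbf y$. The *marginal power envelope* is
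$$\beta(\alpha)=\sup\big\{E_0(\bar r\psi):\ 0\le\psi(\xi,\mathbf y)\le1,\ E_0(\psi\mid\mathbf y)\le\alpha\big\}.\tag{2.1}$$
It depends only on $n$ and the bivariate distributions of $(U_j,Y)$. By the Neyman-Pearson lemma, the supremum is attained by rejecting for large $\bar r$. Such averaged likelihood ratios are familiar from multiple testing (Storey (2007)).

The *marginal rule* applies this test to every column and retains those for which it rejects. If there are more than $\lfloor\alpha p\rfloor$, it discards the surplus at random.

**Theorem 1.** ***(Marginal Optimality)*** *Suppose (A1) and (A2) hold, and let $\zeta=(1+s\kappa)e^K/m$. There is an absolute constant $C$ such that*
$$\sup_{0<\alpha\le1}|\beta^*(\alpha)-\beta(\alpha)|\le C\big\{(1+K)\zeta^{1/4}+K\kappa^{1/2}\big\}^{1/2}.\tag{2.2}$$
*The same bound holds with $\beta^*(\alpha)$ replaced by the power of the marginal rule. The bound tends to zero if $n\to\infty$, $m\to\infty$, $s=O(n)$, $K^3=o(n)$, and $K\le(1-\epsilon)\log m$ for some fixed $\epsilon>0$.*

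Theorem 1 is uniform over models and needs no smoothness, index structure or lower bound on the signals. Under its conditions, two regressions with the same bivariate distributions are equally hard to screen, however different their interactions are. In particular, if every $U_j$ is independent of $Y$, no rule does asymptotically better than choosing $\alpha p$ predictors at random.

When $s$ is much smaller than $\sqrt{p/b}$ and $K$ is bounded, the result has a simple explanation: the other important columns are jointly indistinguishable from noise. For larger $s$ their presence can be detected, as Section 2.4 exploits. The theorem shows that a rule which knows $Q$ still cannot use them to locate any one important predictor.

### 2.3. A sharp threshold

For symmetric models we can find exactly how far marginal optimality extends. Let $\mathcal I=I(Y;U_1,\ldots,U_s)$ be the mutual information. For disjoint $J,R\subseteq[s]$, let
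$$\chi^2(J\mid R)=E(L_{J\cup R}/L_R)-1,$$
where the densities are evaluated at the observation.

(A3) The model $Q$ is invariant under permutations of its arguments. For a constant $C_0\ge1$, we have $\kappa\le C_0/s$, $\mathcal I\ge1/C_0$, and $\chi^2(J\mid R)\le C_0|J|/s$ for all disjoint $J$ and $R$.

**Theorem 2.** ***(Marginal-or-All Transition)*** *Suppose (A1)-(A3) hold with $b=1$. Let $p/s\to\infty$ with $\log(p/s)=o(s^{1/2})$, put $n^*=s\log(p/s)/\mathcal I$, and fix $\epsilon\in(0,1)$.*

1. *If $n\le(1-\epsilon)n^*$, then $\beta^*(\alpha)$ and the power of the marginal rule both equal $\beta(\alpha)+o(1)$, uniformly in $\alpha$.*
2. *If $n\ge(1+\epsilon)n^*$, then $\beta^*(s/p)\to1$.*

The second statement follows from a standard likelihood argument, of the kind used by Scarlett and Cevher (2017). The first is the new part. Up to the sample size at which almost all important predictors can be identified, joint analysis adds asymptotically nothing to marginal analysis. Example 2 shows that marginal optimality can fail immediately beyond $n^*$.

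### 2.4. A pooled screening procedure

The marginal rule requires $\bar r$. We now take $b=1$ and $Y$ real, and learn a suitable test from the predictors collectively.

Let $\phi_1,\phi_2,\ldots$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$. Breaking ties in $\mathbf y$ at random, define
$$Z_{ll'}(\xi,\mathbf y)=n^{-1/2}\sum_{i=1}^n\phi_l\Big(\frac{\operatorname{rank}\xi_i}{n+1}\Big)\,\phi_{l'}\Big(\frac{\operatorname{rank}Y_i}{n+1}\Big).$$
For continuous variables these are, asymptotically, the components of the MBKR, which combines their squares with the fixed weights $1/\{l(l+1)l'(l'+1)\}$ (de Wet (1980); Zhou and Zhu (2018)). We let the data choose the combination.

Let $\Theta$ be the set of finitely supported rational arrays $\theta=(\theta_{ll'})$, and put $T_\theta=\exp(\langle\theta,Z\rangle-|\theta|^2/2)$. Fix an enumeration $G_1,G_2,\ldots$ of the nonempty finite lists from $\Theta$, repetitions allowed. The procedure is as follows.

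1. For $\nu\le p$, let $\psi_\nu$ be the randomized test of exact level $\alpha$ that rejects when the average of $T_\theta$ over $G_\nu$ is large. Its critical value comes from the permutation distribution.
2. Let $N_\nu$ be the number of columns for which $\psi_\nu$ rejects. Choose $\widehat\nu$ to maximize $N_\nu-2\{p\log(\nu+1)\}^{1/2}$.
3. Retain the columns for which $\psi_{\widehat\nu}$ rejects, discarding at random any surplus over $\lfloor\alpha p\rfloor$.

Choosing the test with the most rejections on a mixed sample is an idea from semi-supervised novelty detection (Blanchard, Lee and Scott (2010)). The use of ranks matters here. The signal changes the rejection frequency by at most $s/p$, and ranks make the null frequency known exactly.

Let $V$ be the randomized probability integral transform of $Y$, and let $1+h_j$ be the density of $(U_j,V)$ on $[0,1]^2$.

(A4) The functions $n^{1/2}h_j$, for all $j$ and $n$, lie in one compact subset of $L^2([0,1]^2)$.

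The compact set need not be known.

**Theorem 3.** ***(Oracle Property)*** *Suppose (A1) holds with $b=1$, and let $\widehat{\mathcal A}$ be the output of the pooled procedure.*

1. *Let $\mathcal P_\nu$ be the expected proportion of important columns for which $\psi_\nu$ rejects. For every model and every $\nu\le p$,*
$$\mathcal P(\widehat{\mathcal A})\ge\mathcal P_\nu-\frac{6\{p\log(\nu+1)\}^{1/2}}{s}-\frac{2s+7p^{1/2}}{\alpha p}.$$
2. *Suppose also that (A2) holds with $K=O(1)$, that (A4) holds, and that $\alpha\in(0,1)$ is fixed. If $s=O(n)$, $s/p\to0$ and $s^2/p\to\infty$, then $\mathcal P(\widehat{\mathcal A})=\beta^*(\alpha)+o(1)$.*

The exponent in the condition $s^2/p\to\infty$ cannot be improved. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ quantile.

**Theorem 4.** ***(Cost of Adaptation)*** *Suppose (A1) holds with $b=1$, and that $n\to\infty$, $s=O(n)$ and $s^2/p\to0$. Fix $\alpha\in(0,1)$. There is $\lambda>0$ such that, for every $\epsilon>0$, one can find finitely many sequences of models with the following properties.*

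1. *Each satisfies (A2) with $K=O(1)$, satisfies (A4), and has $\beta^*(\alpha)\ge\Phi(\lambda-z_\alpha)-o(1)$.*
2. *Any rule of size $\alpha$ that is not told which model holds has power at most $\alpha+\epsilon+o(1)$ under at least one of them.*

*If $s=o(n)$, then $\lambda$ can be taken arbitrarily large.*

The proof gives the second conclusion for every $s=O(n)$ if the rule applies one prespecified level-$\alpha$ test to each column. Thresholding the MBKR at its null quantile is such a rule. Thus the data-driven choice of test is essential in Theorem 3.

## 3. Some Examples

**Example 1.** Let
$$Y=T\big[f_1(U_1,\ldots,U_s)+\exp\{f_2(U_1,\ldots,U_s)\}\,\varepsilon\big],$$
where $\varepsilon$ is an independent standard normal or Cauchy error, $f_2\ge0$, and $T$ is any measurable function. Suppose that changing one argument changes $f_1$ and $f_2$ by at most a small number $c$. Then (A2) holds with $\kappa=O(c^2)$.

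To see this, first let $T$ be the identity. Let $q$ be the conditional density of $Y$, and let $q'$ be the same density after $U_j$ is resampled. By convexity, the left side of (A2) is at most $E\int(q/q'-1)^4q'\,dy$, which is $O(c^4)$ for these two location-scale families. Applying $T$ replaces $g_j$ by a conditional expectation, which preserves (A2).

With $c=O(n^{-1/2})$, Theorem 1 therefore covers interactions of any order, heterogeneity, heavy tails and binary responses.

**Example 2.** Let the predictors and $\varepsilon$ be independent standard normal, and let $Y=\gamma s^{-1/2}\sum_{k\in\mathcal A}X_k+\varepsilon$ for a fixed $\gamma\ne0$. Then $\kappa=O(1/s)$, $\chi^2(J\mid R)\le\gamma^2|J|/s$ and $\mathcal I=\frac12\log(1+\gamma^2)$. Under the growth conditions of Theorem 2,
$$n^*=\frac{2s\log(p/s)}{\log(1+\gamma^2)},$$
which is the threshold of Reeves, Xu and Zadik (2019).

At an important column, $\log r_j$ has mean $\{1+o(1)\}n\gamma^2/\{2s(1+\gamma^2)\}$ and variance $O(n/s)$. Chebyshev's inequality then gives $\beta(s/p)\to0$ whenever
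$$n\le(1-\epsilon)\,2(1+\gamma^{-2})\,s\log(p/s).$$
This range extends beyond $n^*$ for small $\epsilon$. Just above $n^*$, the optimal power at model size $s$ thus tends to one, while the marginal envelope tends to zero.

**Example 3.** Take $s=n=p/2$ in the model of Example 2. The best marginal statistic separates important from unimportant columns by $|\gamma|/(1+\gamma^2)^{1/2}$ standard deviations in the limit. Now put $W=Y-(\gamma/2)n^{-1/2}\sum_{k=1}^pX_k$. The statistic $n^{-1/2}\sum_iX_{ik}W_i$ is asymptotically normal with variance $1+\gamma^2/2$. Its mean is $\gamma/2$ for $k\in\mathcal A$ and $-\gamma/2$ otherwise. This separation is strictly larger, so joint analysis can help when $s/p$ does not tend to zero.

## 4. Discussion

For the designs and weak signals considered here, looking at the predictors one at a time is not what limits screening. The avoidable loss comes from fixing the marginal utility in advance. Under the conditions of Theorem 3, the number of signals is large enough to remove that loss.

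The proof of Theorem 1 allows a vector response. If the model also contains strong predictors that have already been identified, and these are independent of the remaining candidates, they can be appended to $Y$. The optimal rule then tests one candidate at a time, conditionally on the strong predictors.

Several questions remain. Theorem 1 does not cover factor or autoregressive designs, or placements with several important predictors in one block, where iteration may well help. We prove adaptation only for independent predictors and bounded $K$, and we do not treat $s$ of exact order $\sqrt p$. The family of tests in Section 2.4 was chosen for generality, and we have not studied it numerically. The first part of Theorem 3 holds for any list of exact rank tests, so smaller families can be used in practice.

## Supplementary Materials

### S1. Preliminaries

Throughout, $C$ denotes an absolute constant and $D(\cdot\|\cdot)$ the Kullback-Leibler divergence. For a random function $g$ on $[0,1]$, write $\|g\|_q^q=E\int_0^1|g(u)|^q\,du$. Put $I(J\mid R)=I(Y;U_J\mid U_R)$ and $I(J)=I(J\mid\emptyset)$.

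For $j\notin R$, the conditional density of $U_j$ given $(Y,U_R)$ is $g_{j,R}(u)=E\{g_j(u)\mid Y,U_R\}$. Multiplying such densities shows that every $L_J$ exists. By (A2), Jensen's inequality and the chain rule,
$$\|g_{j,R}-1\|_4\le\kappa^{1/2},\qquad I(\{j\}\mid R)\le\chi^2(\{j\}\mid R)\le\kappa,\qquad I(J\mid R)\le|J|\kappa.\tag{S.1}$$

Let $\Lambda_{J|R}$ be the product of $L_{J\cup R}/L_R$ over the $n$ observations. For $0<t\le1$,
$$E\Lambda_{J|R}=\{1+\chi^2(J\mid R)\}^n,\qquad E\Lambda_{J|R}^t\le\exp\big[n\{tI(J\mid R)+t^2\chi^2(J\mid R)\}\big].\tag{S.2}$$
The equality follows from the definition. For the inequality we use
$$x(x^t-1-t\log x)\le t^2(x-1)^2,\qquad x>0.$$
For $x\le1$ this follows from $e^z-1-z\le z^2/2$ for $z\le0$, and $x\log^2x\le(x-1)^2$. For $x\ge1$ it follows from $x^t-1-t\log x\le t^2(x-1-\log x)$ and $\log x\ge1-1/x$. Set $x=L_{J\cup R}/L_R$ and integrate under the distribution in which $U_J$ is independent of $(Y,U_R)$. This gives $E(L_{J\cup R}/L_R)^t\le1+tI(J\mid R)+t^2\chi^2(J\mid R)$, and hence (S.2).

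### S2. Three lemmas

The plan is to reveal the positions of a small random set $R$ of important predictors, a device related to that of Montanari (2008). Lemma 1 bounds the information in the columns whose positions stay hidden. Lemma 2 shows that the information in the revealed columns is almost additive. Lemma 3 concludes that the posterior distribution of each position is close to its marginal counterpart. All three assume (A1) and (A2).

Define
$$\Delta(R)=I(\mathbf y;\mathbf X,a_R)-nI(R).$$
The first lemma is a soft-covering bound in the tradition of Wyner (1975) and Hayashi (2006).

**Lemma 1.** *For every $R\subseteq[s]$ and $0<t\le1$,*
$$\Delta(R)\le se^K/m,\qquad\Delta(R)\le t^{-1}\log\sum_{J\subseteq[s]\setminus R}m^{-t|J|}E\Lambda_{J|R}^t .$$

*Proof.* We generate the placement in two stages. Choose uniformly an $s\times m$ array $\Gamma$ of indices from distinct blocks. Then choose $c_1,\ldots,c_s$ independently and uniformly from $[m]$, and set $a_j=\Gamma_{j,c_j}$.

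Let $B_j$ be the list of the $m$ columns indexed by row $j$ of $\Gamma$, and let $\xi^j=\mathbf X_{a_j}$. The $sm$ listed columns are independent and uniform, and they are independent of $(\Gamma,c)$. The conditional distribution of $\mathbf y$ given $(\mathbf X,\Gamma,c_R)$ depends only on $(\xi^R,B_{R^c})$. Hence
$$I(\mathbf y;\mathbf X,a_R)\le I(\mathbf y;\xi^R,B_{R^c})=nI(R)+I(\mathbf y;B_{R^c}\mid\xi^R).$$

Let $S$ be disjoint from $R$. The likelihood ratio of $\mathbf y$ given $(B_S,\xi^R)$, against $\mathbf y$ given $\xi^R$, is the average of $\Lambda_{S|R}$ evaluated at the $m^{|S|}$ ways of choosing one column from each list. Condition on $c$, $\mathbf y$ and the important columns. The other listed columns are still independent and uniform. A choice that agrees with $c$ exactly on $J\subseteq S$ therefore has conditional mean $\Lambda_{J|R}$, and there are at most $m^{|S|-|J|}$ such choices. Jensen's inequality and the subadditivity of $x\mapsto x^t$ give
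$$I(\mathbf y;B_S\mid\xi^R)\le E\log\sum_{J\subseteq S}m^{-|J|}\Lambda_{J|R}\le t^{-1}\log\sum_{J\subseteq S}m^{-t|J|}E\Lambda^t_{J|R}.\tag{S.3}$$
Taking $S=R^c$ proves the second assertion.

For the first, note that each $B_i$ is obtained from $\xi^i$ by independent randomization. The chain rule, independence of the lists and the data processing inequality yield
$$I(\mathbf y;B_{R^c}\mid\xi^R)\le\sum_{j\notin R}I(B_j;\mathbf y,\xi^{[s]\setminus\{j\}})=\sum_{j\notin R}I(\mathbf y;B_j\mid\xi^{[s]\setminus\{j\}}).$$
By (S.3) with $S=\{j\}$ and $t=1$, each term is at most $\log\{1+(1+\kappa)^n/m\}\le e^K/m$. ∎

**Lemma 2.** *Let $|R|\le s/2$ and $\tau=|R|(\kappa+1/s)$. Then*
$$\frac1{s-|R|}\sum_{j\notin R}\big\{I(\{j\}\mid R)-I(\{j\})\big\}\le C\kappa(\tau^{1/3}+\kappa^{1/2}).$$

*Proof.* Let $\Psi(x)=x\log x-x+1$, so that $I(\{j\}\mid R)=E\int\Psi(g_{j,R})\,du$. Taylor expansion gives $|\Psi(x)-(x-1)^2/2|\le|x-1|^3/2$ for $x\ge0$. Put $d_j=g_{j,R}-g_{j,\emptyset}$. Since $E(d_j\mid Y)=0$, it is orthogonal to $g_{j,\emptyset}-1$. By (S.1) and Hölder's inequality,
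$$I(\{j\}\mid R)-I(\{j\})\le\tfrac12\|d_j\|_2^2+\kappa^{3/2},\qquad\|d_j\|_2^2\le\|d_j\|_1^{2/3}(2\kappa^{1/2})^{4/3}.\tag{S.4}$$

It remains to bound $\sum_j\|d_j\|_1$. Fix $(Y,U_R)$. Let $\mu$ and $\mu'$ be the conditional distributions of $U_{R^c}$ given $(Y,U_R)$ and given $Y$, and let $\mu_0$ be the uniform distribution. Define
$$G(u)=\sum_{j\notin R}\Big\{\operatorname{sign}d_j(u_j)-\int_0^1\operatorname{sign}d_j(v)\,dv\Big\}.$$
By the Cauchy-Schwarz inequality and the bound $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le D(\mu\|\mu')$,
$$\sum_{j\notin R}\int_0^1|d_j|\,du=\int G\,d(\mu-\mu')\le D(\mu\|\mu')^{1/2}\Big\{2\int G^2\,d(\mu+\mu')\Big\}^{1/2}.$$

Under $\mu_0$, Hoeffding's lemma shows that $G$ is sub-Gaussian with variance proxy $s$, so $\int e^{G^2/(4s)}d\mu_0\le\sqrt2$. The variational formula for relative entropy gives
$$\int G^2d\mu\le4s\{D(\mu\|\mu_0)+1\},$$
and likewise for $\mu'$. By (S.1), both $ED(\mu\|\mu_0)$ and $ED(\mu'\|\mu_0)$ are at most $s\kappa$. Moreover,
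$$ED(\mu\|\mu')=I(U_R;U_{R^c}\mid Y)\le I(U_R;Y,U_{R^c})=I(R\mid R^c)\le|R|\kappa .$$
Taking expectations and using the Cauchy-Schwarz inequality again,
$$\sum_{j\notin R}\|d_j\|_1\le(|R|\kappa)^{1/2}\{16s(s\kappa+1)\}^{1/2}=4s(\kappa\tau)^{1/2}.$$
The average of $\|d_j\|_1$ is thus at most $8(\kappa\tau)^{1/2}$. Substitute this into (S.4) and use the concavity of $x^{2/3}$. ∎

**Lemma 3.** *Let $m\ge2$. Suppose that $t,\eta\in(0,1]$ and $M>0$ satisfy*
$$M\le\eta m,\qquad E\big[\{r_j(\mathbf X_{a_j},\mathbf y)/M\}^t\big]\le t\eta\quad\text{for all }j.\tag{S.5}$$
*Let $\rho\in[s]$ with $\rho-1\le s/2$, and put $\tau=(\rho-1)(\kappa+1/s)$ and $\Delta_\rho=\max_{|R|=\rho}\Delta(R)$. Then, for every $\alpha$, both $\beta^*(\alpha)$ and the power of the marginal rule differ from $\beta(\alpha)$ by at most*
$$C\big\{K\tau^{1/3}+K\kappa^{1/2}+\Delta_\rho/\rho+\eta^{1/2}\big\}^{1/2}.$$

*Proof.* Since $E\log r_j(\mathbf X_{a_j},\mathbf y)\ge0$, Jensen's inequality and (S.5) give $M\ge1$. Hence $1/m\le\eta$.

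*Step 1: information about one position.* Let $|R|=\rho$. We have
$$\sum_{j\in R}H(a_j)-H(a_R)=\sum_{i=0}^{\rho-1}\log\frac{p}{p-ib}\le\frac{2\rho}m,$$
where $H$ is the entropy. Since $a$ is independent of $\mathbf X$,
$$I(a_R;\mathbf X,\mathbf y)=I(a_R;\mathbf y\mid\mathbf X)\le I(\mathbf y;\mathbf X,a_R).$$
Subadditivity of conditional entropy therefore gives
$$\sum_{j\in R}I(a_j;\mathbf X,\mathbf y)\le nI(R)+\Delta_\rho+2\rho/m .$$
Draw the elements of $R$ at random, one at a time, and expand $I(R)$ by the chain rule. Applying Lemma 2 to each term and dividing by $\rho$, we obtain
$$\frac1s\sum_{j=1}^s\big\{I(a_j;\mathbf X,\mathbf y)-nI(\{j\})\big\}\le CK(\tau^{1/3}+\kappa^{1/2})+\frac{\Delta_\rho}\rho+2\eta.\tag{S.6}$$

*Step 2: the posterior distribution.* Put
$$\pi_j(k)=\mathrm{pr}(a_j=k\mid\mathbf X,\mathbf y),\qquad q_j(k)=p^{-1}\min\{r_j(\mathbf X_k,\mathbf y),M\}.$$
Call $k$ *null* if its block contains no important predictor. Given $a$, a null column is uniform and independent of $\mathbf y$. There are $bs\le p/m$ other columns, so $E\sum_kq_j(k)\le1+\eta$.

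We have $I(a_j;\mathbf X,\mathbf y)=E\log\{p\,\pi_j(a_j)\}$ and $nI(\{j\})=E\log r_j(\mathbf X_{a_j},\mathbf y)$. Since $\max(\log x,0)\le x^t/t$, condition (S.5) yields
$$E\sum_k\pi_j(k)\log\frac{\pi_j(k)}{q_j(k)}\le I(a_j;\mathbf X,\mathbf y)-nI(\{j\})+\eta .$$
The inequality $(\sqrt x-\sqrt z)^2\le x\log(x/z)-x+z$ then gives
$$\delta_j^2:=E\sum_k\big\{\pi_j(k)^{1/2}-q_j(k)^{1/2}\big\}^2\le I(a_j;\mathbf X,\mathbf y)-nI(\{j\})+2\eta.\tag{S.7}$$

*Step 3: the upper bound.* Consider any rule of size $\alpha$. Since $x-z\le2\sqrt x\,(\sqrt x-\sqrt z)$, the Cauchy-Schwarz inequality gives
$$\mathrm{pr}(a_j\in\widehat{\mathcal A})=E\sum_{k\in\widehat{\mathcal A}}\pi_j(k)\le E\sum_{k\in\widehat{\mathcal A}}q_j(k)+2\delta_j .$$
Average over $j$. The non-null columns contribute at most $\eta$ to the sum on the right.

Let $c(\mathbf y)\ge0$ be the Neyman-Pearson critical value in (2.1). Using $\bar r\le c+(\bar r-c)_+$ and $|\widehat{\mathcal A}|\le\alpha p$, the null columns contribute at most
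$$\alpha Ec(\mathbf y)+E_0\{\bar r-c(\mathbf y)\}_+=\beta(\alpha).$$
Thus $\beta^*(\alpha)\le\beta(\alpha)+\eta+2(s^{-1}\sum_j\delta_j^2)^{1/2}$. Now apply (S.6) and (S.7).

*Step 4: the lower bound.* By (S.5) and Markov's inequality, $\beta(\alpha)\le\alpha M+\eta$. If $\alpha m\le\eta^{-1/2}$, this is at most $2\eta^{1/2}$ and there is nothing to prove.

Suppose $\alpha m>\eta^{-1/2}$. Before discarding, the marginal rule has power $\beta(\alpha)$. Given $(a,\mathbf y)$, the number of null columns it retains has mean at most $\alpha p$ and, by (A1), variance at most $b\alpha p$. The expected fraction discarded is therefore at most
$$\frac{bs+1+(b\alpha p)^{1/2}}{\alpha p}\le\frac3{(\alpha m)^{1/2}}\le3\eta^{1/4}.$$
Hence the marginal rule has power at least $\beta(\alpha)-3\eta^{1/4}$. ∎

### S3. Proof of Theorem 1

We may assume $\zeta\le1/16$, since otherwise (2.2) is trivial. Then $m\ge16$.

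Take $t=1$, $\eta=(e^K/m)^{1/2}$ and $M=\eta m$. By (S.1) and (S.2), $Er_j(\mathbf X_{a_j},\mathbf y)\le e^K$, so (S.5) holds. Take $\rho=\lceil s\zeta^{3/4}/(1+s\kappa)\rceil$. Then $\rho-1\le s/2$ and $\tau\le\zeta^{3/4}$. Lemma 1 gives $\Delta_\rho/\rho\le\zeta^{1/4}$, and clearly $\eta^{1/2}\le\zeta^{1/4}$. Lemma 3 yields (2.2).

Under the asymptotic conditions, $s\kappa=O(K)$, so $\zeta=O(m^{-\epsilon}\log m)$. Also $K\kappa^{1/2}=(K^3/n)^{1/2}\to0$. The bound therefore tends to zero. ∎

### S4. Proof of Theorem 2

The assumptions imply $s\to\infty$, $\log m\sim\log(p/s)$ and $1/C_0\le\mathcal I\le C_0$.

*Part 1.* By symmetry, $I(J)$ depends only on $|J|$. Its increments $I(U_j;Y,U_R)$ increase with $R$, so it is a convex function of $|J|$. Consequently,
$$I(J\mid R)\le|J|\,\mathcal I/(s-|R|).\tag{S.8}$$
Put
$$t=\frac{\epsilon}{4C_0^2},\qquad\eta=t^{-1}m^{-t\epsilon/4},\qquad M=m^{1-\epsilon/4},\qquad\rho=\lceil\eta s\rceil .$$
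Then $\eta\to0$ and $\rho=o(s)$. For $|R|\le\rho$, (S.2), (S.8) and (A3) show that eventually
$$E\Lambda_{J|R}^t\le\exp\Big\{t|J|\,\frac{n\mathcal I}s\Big(\frac s{s-\rho}+\frac\epsilon4\Big)\Big\}\le m^{t|J|(1-\epsilon/2)}.$$
The case $R=\emptyset$, $|J|=1$ verifies (S.5). The second bound in Lemma 1 gives
$$\Delta_\rho\le(s/t)\log(1+m^{-t\epsilon/2}),$$
so $\Delta_\rho/\rho\le m^{-t\epsilon/4}$.

Finally, $K=O(\log m)$, $\tau=O(\eta)$ and $K\kappa^{1/2}=O(s^{-1/2}\log m)$. Every term in Lemma 3 thus tends to zero.

*Part 2.* For a set $\mathcal B$ of $s$ predictors, let $\Lambda(\mathcal B)$ be the product of $L_{[s]}$ over the observations, evaluated at the columns in $\mathcal B$. This is well defined by symmetry. We retain a set that maximizes it.

Fix $\omega,\sigma\in(0,1)$, and note that $n/s\to\infty$. Since $x\log^2x\le(x-1)^2$, we have $E\log^2L_{[s]}\le C_0$. By Chebyshev's inequality,
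$$\log\Lambda(\mathcal A)\ge n(\mathcal I-\sigma)$$
with probability tending to one. By (S.2) with $t=\sigma/(2C_0)$, (S.8) and a union bound,
$$\log\Lambda_{J|\emptyset}\le n(|J|\mathcal I/s+\sigma)\quad\text{for all }J\subseteq[s],$$
except with probability at most $2^s\exp\{-n\sigma^2/(4C_0)\}\to0$.

Condition on $a$, $\mathbf y$ and the important columns, and suppose both events hold. If $|\mathcal B\setminus\mathcal A|=l$, the conditional mean of $\Lambda(\mathcal B)$ is $\Lambda_{J|\emptyset}$ for a set $J$ of size $s-l$. By Markov's inequality, $\Lambda(\mathcal B)\ge\Lambda(\mathcal A)$ has conditional probability at most $\exp(-n\mathcal Il/s+2n\sigma)$.

There are at most $2^s(ep/l)^l\le(2e)^s(p/s)^l$ such sets, and $\log(p/s)\le n\mathcal I/\{(1+\epsilon)s\}$. The conditional probability that some set with $l\ge\omega s$ is a maximizer is therefore at most
$$s(2e)^s\exp\{-n\omega\mathcal I\epsilon/(1+\epsilon)+2n\sigma\}.$$
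This tends to zero when $\sigma$ is small enough. Since $\omega$ is arbitrary, the power tends to one. ∎

### S5. Proof of Theorem 3

*Part 1.* Write $N_\nu=A_\nu+\alpha(p-s)+D_\nu$, where $A_\nu$ counts the rejections among important columns. Given $a$ and the ranks of $\mathbf y$, the decisions for the other columns are independent Bernoulli variables with mean exactly $\alpha$.

Put $e_\nu=\{p\log(\nu+1)\}^{1/2}$ and $W=\max_\nu(|D_\nu|-e_\nu)_+$. Hoeffding's inequality gives
$$\mathrm{pr}(W>x)\le2\sum_{\nu\ge1}(\nu+1)^{-2}e^{-2x^2/p},$$
and hence $EW\le p^{1/2}$. By the definition of $\widehat\nu$,
$$A_{\widehat\nu}-e_{\widehat\nu}\ge A_\nu-3e_\nu-2W\quad\text{for all }\nu\le p.\tag{S.9}$$
Thus $EA_{\widehat\nu}\ge s\mathcal P_\nu-6e_\nu$.

Taking $\nu=1$ in (S.9) gives $e_{\widehat\nu}\le s+3e_1+2W$. It follows that
$$N_{\widehat\nu}-\lfloor\alpha p\rfloor\le2s+3e_1+3W+1 .$$
The expected fraction discarded is therefore at most $(2s+7p^{1/2})/(\alpha p)$, which proves the inequality.

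*Part 2.* By Part 1 and Theorem 1, it suffices to show the following. For each $\epsilon>0$ there is a fixed $\nu_0$ such that $\max_{\nu\le\nu_0}\mathcal P_\nu\ge\beta(\alpha)-6\epsilon$ for all large $n$.

For $\theta\in\Theta$, put $h_\theta(u,v)=\sum\theta_{ll'}\phi_l(u)\phi_{l'}(v)$. We claim that
$$\limsup_n\max_j\big\{E_0|r_j-T_\theta|-\|n^{1/2}h_j-h_\theta\|\big\}\le0,\tag{S.10}$$
where $\|\cdot\|$ is the norm of $L^2([0,1]^2)$. By (A4), it is enough to check this along subsequences, with $j=j(n)$, on which $n^{1/2}h_j\to h$.

We have $n\int h_j^4\le K^2/n\to0$. Under the null distribution, therefore, $\max_i|h_j(\xi_i,V_i)|\to0$ and $\sum_ih_j^2(\xi_i,V_i)\to\|h\|^2$ in probability. Expanding the logarithm,
$$\log r_j=n^{-1/2}\sum_ih(\xi_i,V_i)-\|h\|^2/2+o_p(1).$$
The projection theorem for linear rank statistics under independence (Hájek, Šidák and Sen (1999, Chap. 6)) states that $Z_{ll'}=n^{-1/2}\sum_i\phi_l(\xi_i)\phi_{l'}(V_i)+o_p(1)$. Hence $(r_j,T_\theta)$ converges in distribution to
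$$\big(e^{\mathbb W(h)-\|h\|^2/2},\ e^{\mathbb W(h_\theta)-\|h_\theta\|^2/2}\big),$$
where $\mathbb W$ is Gaussian white noise on $[0,1]^2$. These are the likelihood ratios of two Gaussian shifts, so their $L^1$ distance is at most $\|h-h_\theta\|$, by Pinsker's inequality.

Both sequences are uniformly integrable. First, $E_0r_j^2\le e^K$. Second, $\langle\theta,Z\rangle$ is a function of a uniform random permutation that has mean $o(1)$ and changes by $O(n^{-1/2})$ under a transposition. Azuma's inequality, applied as the permutation is revealed (Maurey (1979)), shows that $E_0T_\theta^2$ is bounded. This proves (S.10), and also that $E_0T_\theta\to1$.

Each $h_j$ integrates to zero in either argument, and the $h_\theta$ are dense among such functions. By (A4), there is a finite $\Theta_0\subset\Theta$ such that every $n^{1/2}h_j$ is within $\epsilon$ of some $h_\theta$ with $\theta\in\Theta_0$. By (S.10), $\bar r$ is eventually within $2\epsilon$, in $L^1$, of a convex combination of $\{T_\theta:\theta\in\Theta_0\}$.

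Round the weights to a fixed, sufficiently fine rational grid. This leaves finitely many possible lists $G_\nu$, say with $\nu\le\nu_0$. For one of them, the average $T$ satisfies $E_0|\bar r-T|\le3\epsilon$.

Let $\psi^*$ attain (2.1). Since $\psi_\nu$ maximizes $E_0(T\psi)$ among tests of level $\alpha$,
$$\mathcal P_\nu=E_0(\bar r\psi_\nu)\ge E_0(T\psi_\nu)-3\epsilon\ge E_0(T\psi^*)-3\epsilon\ge\beta(\alpha)-6\epsilon.\qquad∎$$

### S6. Proof of Theorem 4

Let $w_l(u)=\operatorname{sign}\sin(2^l\pi u)$, and fix $c>0$ and an integer $d$. For $l\le d$, let model $l$ have the conditional density
$$1+(y-\tfrac12)\sin\Big\{cn^{-1/2}\sum_{j=1}^sw_l(u_j)\Big\},\qquad0\le y\le1 .$$
This density is at least $1/2$, and it differs from its average over $u_j$ by at most $cn^{-1/2}/2$. Thus $|g_j-1|\le cn^{-1/2}$, and (A2) holds with $K=c^2$. In each model $Y$ is uniform and
$$h_j(u,y)=\gamma_nw_l(u)(y-\tfrac12),\qquad\gamma_n=\sin(cn^{-1/2})\cos^{s-1}(cn^{-1/2}).$$
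Hence (A4) holds.

Consider the test that rejects for large $\sum_iw_l(\xi_i)(Y_i-1/2)$, calibrated conditionally on $\mathbf y$. By the central limit theorem, its power is $\Phi(\lambda_n-z_\alpha)+o(1)$, where
$$\lambda_n=\gamma_n(n/12)^{1/2}=12^{-1/2}c\,e^{-c^2s/(2n)}+o(1).$$
Since $s=O(n)$, we have $\lambda=\liminf\lambda_n>0$. If $s=o(n)$, then $\lambda=12^{-1/2}c$, which can be made arbitrarily large. The first assertion now follows from Theorem 1.

For the second, take any rule of size $\alpha$. Insert a column $\xi$ at a uniformly random position among $p-1$ independent uniform columns. Let $\psi(\xi,\mathbf y)$ be the probability that the rule retains it. Then $\psi$ does not depend on $l$, and $E_0\psi\le\alpha$.

Compare the true distribution of $(a_j,\mathbf X,\mathbf y)$ with the one in which $\mathbf y$ is generated from the column $\mathbf X_{a_j}$ alone, through the conditional distribution of $Y$ given $U_j$. Their Kullback-Leibler divergence is exactly $\Delta(\{j\})$. By Lemma 1, this is at most $se^K/m\to0$. By Pinsker's inequality, the power under model $l$ is
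$$E_0(r^{(l)}\psi)+o(1),$$
where $r^{(l)}$ is the marginal likelihood ratio of that model.

The $w_l$ are orthogonal, so $E_0(r^{(l)}r^{(l')})=1$ for $l\ne l'$. Also $E_0\{(r^{(l)})^2\}\le e^K$. The average of the $d$ likelihood ratios therefore has null variance at most $e^K/d$. As in the argument of Janssen (2000) for omnibus tests, this gives
$$\min_{l\le d}E_0(r^{(l)}\psi)\le\alpha+(e^K/d)^{1/2}.$$
Choosing $d\ge e^K/\epsilon^2$ completes the proof. ∎
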